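# A Cube Law for Structured Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-oriented probabilistic models describe a large network by a few classes instantiated many times. Inference on the ground network costs $O(NW)$ operations, where $N$ is its size and $W$ is the largest table of its best junction tree. Structured inference shares computations between instances, but its cost is exponential in the class interfaces. We study the cost of the best compromise. Consider a model of size $g$ and nesting depth $H$ in which no instance binds two interface variables to the same variable. We prove that, whatever the interfaces, $gHW^3$ additions and multiplications suffice, up to logarithmic factors. Conversely, some models of depth $O(\log W)$ require $\min\{NW,gW^3\}$ operations from every subtraction-free circuit, again up to logarithmic factors. For polylogarithmic depth, this determines the worst-case cost of subtraction-free inference: repetition is guaranteed to pay once the compression ratio $N/g$ exceeds about $W^2$, and not before. When all domains have the same size, the required patterns can be found without grounding, in time fixed-parameter tractable in the ground treewidth.

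**Keywords:** Probabilistic Relational Models; Bayesian networks; structured inference; treewidth; arithmetic circuits.

## 1. Introduction

Exact inference in a Bayesian network (BN) is governed by the size of its intermediate tables. If a network of size $N$ has a junction tree whose tables have at most $W$ entries, Variable Elimination (VE) needs $O(NW)$ operations [2]. Large networks, however, are seldom written out. Object-oriented BNs and Probabilistic Relational Models (PRM) assemble them from classes [3, 4]. When classes are nested, the size $g$ of the description may be logarithmic in $N$.

Structured inference exploits this description by eliminating the inner attributes of a class once for all its instances. Torti, Gonzales and Wuillemin [1] observed that the modeler's classes need not be the best ones for this purpose. They proposed to build new classes from patterns and proved that an optimal choice is NP-hard. Their experiments also exposed a conflict. Sharing forces inner attributes to be eliminated first, and this order can be so poor that structured inference loses to plain VE. A similar conflict arises in dynamic BNs [5]. How much must one pay, in the quality of the elimination order, to benefit from repetition?

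The general guarantees that we know of depend on the interfaces. This holds for the original analysis of object-oriented BNs [3]. It also holds for the recent algorithm of Peterseim and Lopuhaä-Zwakenberg for probabilistic programs [6], which is exponential in the treewidth of the function bodies, hence in the number of distinct arguments of a call. Likewise, Lohrey's version of Courcelle's theorem for hierarchically defined graphs [7] assumes bounded interfaces [8].

More is known for trees and chains. Lohrey, Maneth and Schmidt-Schauß showed that the interfaces of a tree grammar can be made small at polynomial cost [9]. A chain with $s$ states can be processed in $O(\min\{Ns^2,gs^3\})$ operations [10]. Abboud, Backurs, Bringmann and Künnemann proved a matching conditional lower bound for combinatorial algorithms [11]. Since $W=s^2$, the bound for chains reads $\min\{NW,gW^{3/2}\}$.

In this paper, we answer the question for arbitrary networks and interfaces, under the usual convention that an instance binds its interface to distinct variables. A model of nesting depth $H$ can be evaluated with $\tilde O(gHW^3)$ operations. Here $\tilde O$ hides only powers of $\log g$ and $\log W$. In particular, it hides no factor exponential in the treewidth, so the exponent 3 is meaningful even for Boolean variables. We also prove an unconditional worst-case lower bound of $\tilde\Omega(\min\{NW,gW^3\})$ for subtraction-free circuits. These include VE, junction trees and structured inference with any choice of patterns.

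The upper bound cuts classes apart as well as combining them. It rests on the fact that a suitable cut neither enlarges the tables already planned nor destroys much of their sharing. The first property comes from the extremal tripartitions of Fomin and Korhonen [12], in the tradition of [13]. For the second, we copy only the computations lying above a cut variable, as is done for string grammars [14]. The parts are reassembled as in the balanced tree decompositions of Bodlaender and Hagerup [15]. Splitting into well-linked sets, as in [16], would instead allow a number of parts exponential in the treewidth, that is, a further power of $W$. The lower bound combines a new simulation with a theorem of Schnorr [17].

Section 2 defines the models and Section 3 describes structured inference. Section 4 states the results. Section 5 constructs the patterns and Section 6 constructs the hard models. Section 7 concludes. The proofs are collected in Section 8.

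## 2. Description of Hierarchical Models

### 2.1. Classes and instances

Variables have finite domains with at least two values. A *factor* applies a named table to a tuple of distinct variables, and many factors may share a table. The *partition function* $Z$ of a network is the sum, over all assignments, of the product of its factors. In a BN with evidence, $Z$ is the probability of the evidence. A posterior probability is a ratio of two such values.

**Definition 1 (Class, model).** A *model* is a sequence of classes. A *class* consists of:

- variables, divided into *ports* (its interface) and *inner attributes*;
- factors on these variables;
- *instances* of earlier classes, each binding the ports of the earlier class to variables of the present class with the same domains.

The last class, the *system*, has no ports. Every other class is instantiated at least once.

**Rule 1.** *An instance binds distinct ports to distinct variables.*

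This is the standard convention for hierarchical graphs [7, 8]. A closed-world PRM in the sense of [1] gives a model with two layers, whose ports are the outer and non-resident attributes. If two references of an instance coincide, that instance uses a variant of its class.

We assume that evidence has already been entered. Evidence shared by all instances is a factor of the class. Evidence on a single ground variable requires private copies of the classes that enclose it. We also assume that each inner attribute carries a unary factor in its own class. Adding factors equal to 1 ensures this and changes sizes by a constant factor.

### 2.2. The ground network

**Definition 2 (Expansion, parameters).** The *expansion* of a class is obtained by recursively replacing its instances by their contents, with fresh inner attributes. The *ground network* is the expansion of the system.

- The *size* $g$ counts the classes and their variables, plus $1+a$ for each factor or instance with $a$ arguments.
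- The *depth* $H$ is the largest number of classes in a chain of nested instances.
- The *ground size* $N$ is the number of ground variables and factors.
- The *table size* $W$ is the least number such that the ground network has a junction tree in which every bag has at most $W$ joint states. We write $w=\log_2W$.

By a junction tree we mean a tree decomposition in which the variables of each factor lie in a common bag. If all domains have size $d$, then $W=d^k$, where $k$ is the ground treewidth plus one. By Rule 1, every expansion is a subnetwork of the ground network, so it also has table size at most $W$.

## 3. Structured Inference

As in [1], we count arithmetic operations. A *circuit* for a model is a straight-line computation of $Z$, as a polynomial in the table entries. It is *subtraction-free* if it uses only additions, multiplications and nonnegative constants.

VE gives such a circuit of size $O(NW)$. Class-level elimination gives another, and both can be poor on the same model. Take Boolean variables and an even number $b\ge4$. Let class $C_1$ have $b$ ports, all joined to one inner attribute. Let $C_{i+1}$ have $b$ ports and two instances of $C_i$. Each instance receives half of these ports, the two share one new attribute, and their remaining ports are bound to further new attributes. Every expansion is a tree, so $W=4$. Yet the expansion of $C_b$ has size $2^{\Omega(b)}$, and eliminating its inner attributes creates a table with $2^b$ entries. Since $g=O(b^2)$, both methods cost $2^{\Omega(\sqrt g)}$.

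We therefore need patterns that do not follow the borders of the classes.

**Definition 3 (Fragment).** A *fragment* is a set $Y$ of factors together with a set $\partial Y$ of variables occurring in them, called its *boundary*. Its other variables are *inner*.

- The *table* of $Y$ is the product of its factors with the inner variables summed out.
- The *weight* of $Y$ is $\lambda(Y)=\sum_{x\in\partial Y}\log_2|\mathrm{dom}(x)|$, so its table has $2^{\lambda(Y)}$ entries.
- A subset $Y'\subseteq Y$ is a fragment. Its boundary consists of those of its variables that lie in $\partial Y$ or occur in $Y\setminus Y'$.
- A *copy* of $Y$ is a fragment obtained by renaming variables.

The expansion of a class is a fragment whose boundary is the set of ports occurring in it. By Rule 1 and our assumption on unary factors, each instance contributes a copy of the expansion of its class.

Class-level elimination produces a pool of tables rather than a single one. The next definition describes this pool.

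**Definition 4 (Component, bundle, selection).** Link two factors of $Y$ when they share an inner variable of $Y$. The connected classes are the *components* of $Y$. A *bundle* is the union of all components that have a given boundary. A *selection* is a union of bundles.

The boundary of a selection is contained in $\partial Y$, and its table is the product of the tables of its bundles. Its own bundles are bundles of $Y$, so a selection of a selection is a selection.

## 4. Pattern Discovery: Problem and Complexity

The problem is to choose the fragments whose tables are computed, each being paid for once however many copies it has. Our main result bounds the cost of a good choice.

**Theorem 1.** *Every model satisfying Rule 1 has a subtraction-free circuit of size*
$$O\big(gH\,W^3\,w^3\log(gw)\big).$$
*If subtraction is allowed and $n\times n$ matrices can be multiplied in $O(n^\alpha)$ operations, for a fixed $2<\alpha\le3$, then $W^3$ can be replaced by $W^\alpha$.*

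The subtraction-free circuit is valid in every commutative semiring, so it also computes the value of a most probable explanation. Like an optimal elimination order, its patterns depend only on the structure of the model.

**Proposition 1.** *Suppose that Rule 1 holds and all domains have size $d$, so that $W=d^k$. Given the model and $k$, the patterns used in Theorem 1 can be found in time $f(k)\,g^{O(1)}$, for a computable function $f$.*

The cube cannot be avoided, and no intermediate method improves on the better of the two bounds.

**Theorem 2.** *There is a constant $c$ such that the following holds whenever $W\ge c$ and $c\log^2W\le g\le N$. Some model satisfying Rule 1 has size at most $g$, ground size at most $N$, table size at most $W$ and depth $O(\log W)$, and every subtraction-free circuit for it has size*
$$\Omega\big(\min\{NW,\;gW^3\}/\log^8W\big).$$

For polylogarithmic depth, the worst-case cost of subtraction-free inference is thus $\min\{NW,gW^3\}$, up to logarithmic factors. Up to the same factors, the speed-up over VE that can be guaranteed is
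$$\max\Big\{1,\ \frac{N}{gW^2}\Big\}.$$
Particular models may of course allow much more.

The same hard models constrain arbitrary algorithms.

**Proposition 2.** *Suppose that, for models as in Proposition 1 with 0/1 tables, one can decide whether $Z\ne0$ in time $f(k)\,W^\beta$ times a polynomial in the input size. Then, for every fixed $q\ge2$, cliques of size $3q$ can be detected in $n$-vertex graphs in time $O(n^{\beta q+c})$, with $c$ independent of $q$.*

An exponent $\beta$ below that of matrix multiplication would thus improve on the algorithm of Nešetřil and Poljak [18] for large cliques. Finally, Rule 1 is needed.

**Proposition 3.** *If Theorem 1 holds without Rule 1, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

## 5. A Pattern Discovery Algorithm

### 5.1. Libraries of patterns

**Definition 5 (Library).** A *library* is a collection of fragments of weight at most $2w$, called *members*. Each member is a subset of an expansion and has a *level*.

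- A fragment is *available at level $h$* if it is empty or is a copy of a selection of a member of level at most $h$.
- A member of level 0 is a single factor.
- A member of level $h\ge1$ is the disjoint union of two subsets that are available at level $h-1$.

**Proposition 4.** *The tables of all bundles of a library with $L$ members can be computed with $O(LwW^3)$ additions and multiplications. With matrix multiplication as in Theorem 1, $O(LwW^\alpha)$ operations suffice.*

Selections make a library cheap to modify. A cut may separate exponentially many components, but if it respects their bundles, the stored tables remain usable.

**Definition 6 (Clean partition).** Let $R$ be a set of variables. A partition $(Y^0,Y^1,Y^2)$ of a fragment $Y$ is *$R$-clean* if, for every $Y'\subseteq Y$ and every $i$:

- (a) $\lambda(Y'\cap Y^i)\le\lambda(Y')$;
- (b) if no inner variable of $Y'$ lies in $R$, then $Y'\cap Y^i$ is a selection of $Y'$.

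Throughout, the parts of a partition may be empty.

**Proposition 5.** *Let $Y$ be available at level $h$ and have $s$ inner variables in $R$. The three parts of an $R$-clean partition of $Y$ can be made available at level $h$ by adding at most $3hs$ members.*

### 5.2. Processing a class

We process the classes in order. The expansion of a class with $b$ ports will be partitioned into at most $\max\{1,2b\}$ available fragments, called its *pieces*.

Let $A$ be the expansion of the current class. Initially, $A$ is partitioned into *input pieces*: the factors of the class itself, each added as a member of level 0, and the pieces of its instances. A *terminal* is a boundary variable of an input piece.

Let $A^+$ consist of $A$ and one dummy unary factor, or *pin*, on each terminal. We regard $A^+$ as a fragment with empty boundary, and write $\partial^+$ and $\lambda^+$ for the boundaries and weights of its subsets.

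**Definition 7 (Guide tree).** Let $T$ be a rooted binary tree whose leaves are the pins, and let $v$ be a node with children $v_1,v_2$. A *$v$-partition* is a partition $(F_0,F_1,F_2)$ of $A^+$ such that:

- $\lambda^+(F_i)\le w$ for $i=0,1,2$;
- for $i=1,2$, the pins in $F_i$ are exactly those below $v_i$.

We call $T$ a *guide tree* if every non-leaf node $v$ has a $v$-partition.

**Algorithm 1: Processing a class.** If there is no terminal, unite all input pieces along a balanced binary tree and return the result. Otherwise:

1. Find a guide tree $T$ and set $D_{\mathrm{root}}=A^+$.
2. For each non-leaf node $v$, from the root downwards:
   - Among the $v$-partitions with $F_1\cup F_2\subseteq D_v$, choose one that minimizes $\sum_i\lambda^+(F_i)$. Break ties by minimizing $|F_1|+2|F_2|$.
   - Set $D_{v_1}=F_1$, $D_{v_2}=F_2$ and $B_v=F_1\cup F_2$.
   - For each input piece $P$, cut $P\cap D_v$ along this partition, using Proposition 5.
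3. For each leaf $v$, let $B_v$ consist of its pin. For every node $v$, assemble the *segment* $S_v=D_v\setminus B_v$ from the sets $P\cap S_v$.
4. If no terminal is a port, assemble $A$ from the segments and return it. Otherwise, *mark* the pins of the ports and all their lowest common ancestors. For each $v$ that is the root or a child of a marked node, let $v^*$ be the highest marked node in its subtree. Assemble $A\cap(D_v\setminus B_{v^*})$ from the segments and return it as a piece.

The order of the unions in steps 3 and 4 is given in the proof of the next proposition.

**Proposition 6.** *Suppose that the class has $b$ ports and $m\ge1$ input pieces, all available at level $h$. Then Algorithm 1 can be carried out. It adds $O(mw^2(h+1))$ members and returns a partition of $A$ into at most $\max\{1,2b\}$ pieces, available at level $h+O(\log(2mw))$.*

The returned pieces need not suit the classes in which they are used later. They will be cut again there, and condition (a) ensures that repeated cutting never enlarges their tables.

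## 6. Worst-Case Models

### 6.1. Classes as procedures

Fix integers $d,q\ge2$, $t\ge1$ and $0\le j\le2q$. Our classes simulate programs on $q$ *registers* $r_1,\dots,r_q\in[d]=\{1,\dots,d\}$ and one *control* $c\in\{0,\dots,2j+2\}$.

An instruction is a factor on at most three variables. It reads current values and may create one new variable, which becomes the current value of a register or of the control. A *procedure* is a class with $q+1$ input ports and $q+1$ output ports. It executes instructions and calls in sequence, and then copies the current values to its output ports one at a time. A call is an instance whose inputs are the current variables and whose outputs are fresh attributes. Hence Rule 1 holds.

Let $M$ be a matrix indexed by $[d]^q\times[d]^q$. An *$\ell$-procedure for $M$* is a procedure whose table satisfies two conditions:

- From control 0 and registers $x$, it reaches control 0 and registers $y$ with weight $M(x,y)$, and it reaches no other control value.
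- From a control value greater than $2\ell$, it acts as the identity.

Running two procedures in sequence multiplies their matrices, with the larger of their two values of $\ell$. The all-ones matrix $J$ has a 0-procedure, which gives each register an arbitrary new value if $c=0$. The instruction "if $c=0$, multiply by $f(r_a,r_b)$" gives a 0-procedure for a diagonal matrix.

The main step relates the old value of a register to the new values of all registers, without storing the old value. Given an $(\ell-1)$-procedure for $M$, a register index $a$ and tables $h_1,\dots,h_q$, put $\mathsf{wait}=2\ell-1$ and $\mathsf{done}=2\ell$.

**Algorithm 2: A coupling step on register $a$.**

1. If $c=0$, set $c\leftarrow\mathsf{wait}$.
2. For $v=1,\dots,d$, written out as $d$ successive blocks:
   - if $c=\mathsf{wait}$ and $r_a=v$, set $c\leftarrow0$;
   - call the procedure for $M$;
   - for each $b$, if $c=0$, multiply by $h_b(v,r_b)$;
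   - if $c=0$, set $c\leftarrow\mathsf{done}$.
3. If $c=\mathsf{done}$, set $c\leftarrow0$.

Starting from $c=0$, only the block $v=x_a$ has an effect, since the calls act as the identity on $\mathsf{wait}$ and $\mathsf{done}$. Starting from $c>2\ell$, nothing happens. Algorithm 2 is therefore an $\ell$-procedure for
$$M'(x,y)=M(x,y)\prod_b h_b(x_a,y_b).\tag{1}$$

### 6.2. Counting cliques with few registers

Let $p=q+j$. The *clique polynomial*, in indeterminates $f_{ab}(u,v)$, is
$$\mathrm{CL}=\sum_{u\in[d]^p}\ \prod_{1\le a<b\le p}f_{ab}(u_a,u_b).$$
Let $\mathrm{CL}_1,\dots,\mathrm{CL}_t$ be copies of it in disjoint sets of indeterminates.

**Proposition 7.** *There is a model satisfying Rule 1, with table entries 0, 1 or indeterminates, such that $Z=d^{2q-j}\sum_i\mathrm{CL}_i$ and*
$$g=O(tdq^2),\qquad N=O(tq^2d^j),\qquad H=O(q),\qquad W\le(4q+3)^2d^{q+1}.$$
*Its ground treewidth is at most $q+1$.*

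For $j=2q$, a network that holds only $q$ registers at a time thus sums over $3q$ pairwise interacting variables.

## 7. Conclusion

The conflict between sharing and elimination order observed in [1] has a bounded price. Under Rule 1, cubing the table size suffices to replace the ground size by the size of the description, up to the nesting depth and logarithmic factors. For subtraction-free inference, the cube is necessary in the worst case.

Two gaps remain. Our bounds differ by the factor $H$, which matters for very deep hierarchies. Moreover, the function $f$ of Proposition 1 is far too large for practical use. It would be useful to know how well Algorithm 1 can be approximated with heuristic separators.

## 8. Appendix: proofs

We use the following facts.

**(F1)** If $Y''\subseteq Y'\subseteq Y$, the boundary of $Y''$ is the same in $Y'$ as in $Y$. A fragment of weight at most $s$ has at most $s$ boundary variables, and a bag with at most $W$ states has at most $w$ variables.

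**(F2)** If $Y'\subseteq Y$, each bundle of $Y'$ lies in a single bundle of $Y$. Indeed, if its boundary contains an inner variable of $Y$, that variable links all its components in $Y$. Otherwise, each of its components is a component of $Y$ with the same boundary.

**(F3)** The function $\lambda^+$ is invariant under complementation in $A^+$, and
$$\lambda^+(U\cap V)+\lambda^+(U\cup V)\le\lambda^+(U)+\lambda^+(V),\tag{2}$$
$$\lambda^+(U\setminus V)+\lambda^+(V\setminus U)\le\lambda^+(U)+\lambda^+(V).\tag{3}$$
Inequality (2) holds for the contribution of each variable, and (3) follows by complementing $V$.

### Proof of Proposition 4

*1. Multiplying bundles.* Let $Y$ be a member, and fix a rooted junction tree of $Y$ with at most $W$ states per bag. Call a bundle *wide* if its boundary contains two variables $x,y$ that share no bag.

For such a pair, some edge of the tree separates the bags containing $x$ from those containing $y$. The intersection of the two bags of that edge contains neither variable and meets every path from $x$ to $y$. It therefore contains an inner variable of every component whose boundary includes $x$ and $y$. There are at most $w$ such components and at most $2w^2$ pairs. Hence there are at most $2w^3$ wide bundles.

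For $x\in\partial Y$, let $\mathrm{top}(x)$ be the highest bag containing $x$. If the variables of a nonempty set pairwise share a bag, they all lie in the lowest of their top bags. The remaining bundles can thus be divided into at most $2w$ groups, each having all its boundaries in one bag. A group contains at most $2^w=W$ bundles, each with at most $W$ table entries.

The bundle tables of $Y$ therefore have $O(w^3W^2)$ entries in total. Moreover, the table of any selection can be computed from them in $O(w^3W^2)$ operations, by multiplying first within each group.

*2. Evaluating a member.* A member of level 0 costs $O(W)$. Let $Y=Y_1\cup Y_2$ have positive level. The bundle tables of $Y_1$ and $Y_2$ are already known.

Let $I=(\partial Y_1\cup\partial Y_2)\setminus\partial Y$. This set lies in $\partial Y_1\cap\partial Y_2$, so $|I|\le2w$. At most $2w$ components of $Y$ contain a variable of $I$. By the argument for (F2), each of them has the form $K=K_1\cup K_2$, where $K_i$ is a selection of $Y_i$. We compute the tables of $K_1$ and $K_2$ by step 1.

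Every variable that lies in one of $\partial K_1,\partial K_2,\partial K$ lies in at least two of them. Let $s$ be the number of joint states of the variables lying in all three. Let $a\le b\le c$ be the numbers of joint states of the three groups lying in exactly two. Each boundary has at most $W^2$ states, so $sbc\le W^2$ and $a\le W$.

As in [19], the table of $K$ is given by $s$ matrix products with dimensions $a,b,c$ in some order. Cutting the matrices into $a\times a$ blocks gives a cost of
$$O(sbc\,a^{\alpha-2})=O(W^\alpha).$$
The ordinary product corresponds to $\alpha=3$.

The rest of $Y$ consists of bundles of $Y_1$ and $Y_2$ whose boundaries avoid $I$. It remains to multiply together the tables with equal boundaries, which costs at most their total size. The member thus costs $O(w^4W^2+wW^\alpha)=O(wW^\alpha)$. ■

### Proof of Proposition 5

We use induction on $h$. If $Y$ has at most one factor, each part is $Y$ or is empty. This covers $h=0$. If $s=0$, each part is a selection of $Y$ by (b), so it is already available.

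Otherwise, identify $Y$ with a selection of a member $M=M_1\cup M_2$. By (F2), $Y_e=Y\cap M_e$ is a selection of $M_e$ for $e=1,2$. It is therefore available at level $h-1$.

The partition induced on $Y_e$ is $R$-clean. The inner variables of $Y_1$ and of $Y_2$ form disjoint sets of inner variables of $Y$. By induction, at most $3(h-1)s$ new members make all the sets $Y_e\cap Y^i$ available at level $h-1$.

We now add each nonempty $Y^i=(Y_1\cap Y^i)\cup(Y_2\cap Y^i)$ as a member of level $h$. By (a), its weight is at most $\lambda(Y)\le2w$. The total number of new members is at most $3(h-1)s+3\le3hs$. ■

### Proof of Proposition 6

If there is no terminal, every union of input pieces has weight 0 and the claim is clear. Assume that there is one. There are at most $2wm$ terminals.

A terminal is a port or occurs in two input pieces. Hence it lies in the boundary of every input piece in which it occurs. It follows that $\partial^+Y=\partial Y$ whenever $Y$ is a subset of an input piece.

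*1. A guide tree exists.* Take a rooted junction tree of $A$ with at most $W$ states per bag. Attach each element of $A^+$ as a leaf to a bag containing its variables, and make the tree binary by duplicating bags. The set of elements below any node has its boundary in a bag.

Let $T$ consist of the pins and their lowest common ancestors. For such an ancestor $v$, consider the sets below its two children in the full tree, and the complement of their union. They form a $v$-partition.

*2. The chosen partitions.* Call $D\subseteq A^+$ *tight* if $\lambda^+(D\cup Y)\ge\lambda^+(D)$ for all $Y\subseteq A$. By (2), a tight set satisfies
$$\lambda^+(U\cap D)\le\lambda^+(U)\quad\text{whenever all pins of }U\text{ lie in }D.\tag{4}$$

We show by induction that $D_v$ is tight, has $\lambda^+(D_v)\le w$, and contains exactly the pins below $v$. This holds at the root.

Suppose that it holds at a non-leaf node $v$, and let $(G_0,G_1,G_2)$ be a $v$-partition. Apply (4) to $G_1$, $G_2$ and $G_1\cup G_2$. It shows that $G_1\cap D_v$, $G_2\cap D_v$ and the complement of their union form a $v$-partition. The choice in step 2 is therefore possible. We claim that the chosen partition has two properties:

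- (i) $\lambda^+(F_i\cup Y)\ge\lambda^+(F_i)$ for every $i$ and every $Y\subseteq A\cap D_v$.
- (ii) For $i<j$, there is no nonempty $K\subseteq A\cap F_j$ such that every variable of $\partial^+K$ occurs in $F_i$.

Suppose that (i) fails, and replace $F_i$ by $F_i\cup Y$. The three sets cover $A^+$, each has weight at most $w$, and their total weight has decreased. They overlap only within $Y$. When two of them overlap, (3) allows us to remove their intersection from one of them without increasing its weight. Repeating this gives a partition that agrees with the original one outside $Y$. It is allowed in step 2 and has smaller total weight, a contradiction.

Suppose that (ii) fails, and move $K$ from $F_j$ to $F_i$. The variables of $\partial^+K$ were already in both $\partial^+F_i$ and $\partial^+F_j$. The other variables of $K$ occur only in $K$. Hence no boundary grows, whereas $|F_1|+2|F_2|$ decreases. This is again a contradiction.

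For $i=1,2$ and any $Y\subseteq A$, (4) and (i) give
$$\lambda^+(F_i\cup Y)\ge\lambda^+\big(F_i\cup(Y\cap D_v)\big)\ge\lambda^+(F_i).$$
Thus $D_{v_1}$ and $D_{v_2}$ are tight, which completes the induction.

*3. The cuts are clean.* Let $R_v=\bigcup_i\partial^+F_i$. Each of its variables lies in at least two of these boundaries, so $|R_v|\le3w/2$. Let $P$ be an input piece and let $Y'\subseteq P\cap D_v$.

Condition (a) follows from (i) and (2). For (b), suppose that no inner variable of $Y'$ lies in $R_v$. Then each component of $Y'$ lies in a single $F_i$. By (ii), two components with the same boundary lie in the same $F_i$. Hence each $Y'\cap F_i$ is a selection.

Proposition 5 therefore applies. A variable is inner to at most one of the sets $P\cap D_v$, so node $v$ adds at most $3h|R_v|$ members. Altogether, step 2 adds $O(mw^2h)$ members and makes every $P\cap S_v$ available at level $h$.

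*4. Only $O(mw^2)$ of the sets $P\cap S_v$ are nonempty.* Consider a union of some of the sets $P\cap S_v$, for a fixed $v$. Any of its boundary variables is either a terminal, whose pin lies outside $S_v$, or occurs in some $P\setminus S_v$. Its boundary is therefore contained in
$$\partial^+S_v\subseteq\partial^+D_v\cup\partial^+B_v.\tag{5}$$

Let $v$ have parent $u$, and let $K$ be a component of a nonempty $P\cap S_v$. Every variable of $\partial^+D_u$ occurs in the part $F_0$ chosen at $u$. By (ii) at $u$, some $x\in\partial K$ thus lies outside $\partial^+D_u$, so all occurrences of $x$ lie in $D_u$.

Let $\mu(x)$ be the lowest node such that $D_{\mu(x)}$ contains all occurrences of $x$ in $A^+$. If $x\in\partial^+D_v$, then $\mu(x)=u$. Otherwise $x\in\partial^+B_v$ by (5), and $\mu(x)=v$. Hence $x$ determines $v$ up to three possibilities.

Charge $(P,v)$ to $(P,x)$. There are at most $2wm$ such pairs in which $x$ is a terminal. Any other charged variable occurs in only one input piece and, by (5), belongs to one of the sets $R_{v'}$. There are at most $3w^2m$ of these. The root contributes at most $m$ further sets, and the claim follows.

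*5. Assembly.* By (5), all partial unions within a segment have weight at most $2w$. We assemble each segment along a balanced binary tree, adding every union as a member. This uses $O(\log 2m)$ levels.

Arrange the symbols $D_v,B_v$ in a tree: $B_v$ is the only child of $D_v$, and $D_{v_1},D_{v_2}$ are the children of $B_v$. A *slice* is a set $U\setminus U'$, where $U$ is a node of this tree and $U'$ is empty or is a node in its subtree. Its *length* is the number of segments that it comprises, counting empty ones.

Every slice has $\lambda^+\le2w$. If it contains no pin of a port, its intersection with $A$ has $\lambda\le2w$. We split a slice of length $n\ge2$ as follows.

- If $U'$ is empty, take a lowest node $V$ in the subtree of $U$ whose length exceeds $n/2$. Split $U$ into $U\setminus V$ and $V$. Then split $V$ into $S_v$ and $B_v$ if $V=D_v$, or into $D_{v_1}$ and $D_{v_2}$ if $V=B_v$. The three resulting slices have length at most $n/2$.
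- Otherwise, take the lowest $V$ on the path from $U$ to $U'$ such that $V\setminus U'$ has length exceeding $n/2$. Split off $U\setminus V$. Then split $V\setminus U'$ into $S_v$ and $B_v\setminus U'$, or, up to symmetry, into $D_{v_1}\setminus U'$ and $D_{v_2}$. All resulting slices have length at most $n/2$, except possibly $D_{v_2}$, to which the first case applies.

A slice is thus assembled from its segments in $O(\log(2mw))$ levels, using only slices contained in it.

The slices in step 4 of the algorithm contain no pin of a port, so all these unions, intersected with $A$, may be added as members. The returned sets partition $A$. If $b'\ge1$ ports occur in $A$, there are $b'-1$ marked non-leaf nodes and hence at most $2b'-1$ returned sets.

Finally, only unions of two nonempty sets need a new member. Their number is less than the number of nonempty sets $P\cap S_v$, which is $O(mw^2)$. ■

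### Proof of Theorem 1

Apply Proposition 6 to the classes in order. A class with empty expansion needs no pieces. An instance with $b$ ports supplies at most $\max\{1,2b\}$ input pieces, so the numbers $m$ sum to at most $2g$.

Each step of nesting adds $O(\log(gw))$ levels, so all levels are $O(H\log(gw))$. The library therefore has $O(gHw^2\log(gw))$ members.

The system has no ports, so its expansion is a single available fragment with empty boundary. This fragment is one bundle, and its table is $Z$. Proposition 4 gives both bounds. ■

### Proof of Proposition 1

Weights are now proportional to numbers of variables, so the construction does not depend on $d$ and we may take $w=k$.

For each member, we store its boundary and the boundaries of its bundles. For each of its two halves, we store the member that it copies, the selected bundles, and the renaming of the boundary. The proof of Proposition 4 builds every available fragment from single factors by binary unions of fragments with at most $2k$ boundary variables. This gives an expression, with shared subexpressions, of size $2^{O(k)}g^{O(1)}$. Only the two searches in Algorithm 1 need explanation.

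*1. Finding a guide tree.* View a fragment as its incidence graph, with the boundary variables as constants. Consider two statements about $A^+$:

- its treewidth is less than $k$;
- a given 3-coloring of the pins extends to a partition whose parts each have at most $k$ boundary variables.

Both are expressible in monadic second-order logic with a quantifier rank $\rho$ computable from $k$. For the first, we use the computable finite set of forbidden minors [20].

We use the composition theorem for this logic [21]. For a bounded number of constants there are finitely many rank-$\rho$ types, and replacing a fragment by one of the same type preserves the type of any structure into which it is glued.

Traverse the expressions bottom-up, replacing each result by the first fragment of the same type in a fixed enumeration. The representatives that can arise form a finite set, computable from $k$ by closing under unions. Replacing all input pieces in this way gives an explicit network of size $f_1(k)\,m$, for a computable $f_1$, and of treewidth less than $k$.

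Compute an optimal tree decomposition of this network [22], and derive $T$ as in step 1 of the proof of Proposition 6. The second statement transfers back to $A^+$ at every node of $T$. Hence $T$ is a guide tree.

*2. Finding the partition at a node $v$.* At this time, $A$ is partitioned into polynomially many available fragments, each inside or outside $D_v$. Form a graph on their boundary variables by making the boundary of each bundle a clique.

This graph has treewidth less than $2k^2$. To see this, choose one component of each bundle. If it has no inner variable, it is a single factor and its boundary is already a clique. Otherwise, contract its inner variables to one vertex. The resulting minor has a tree decomposition with bags of size at most $k$. In each bag, replace every contracted vertex by its at most $2k$ neighbors.

Compute a tree decomposition of this graph. Together with the expressions of the bundles, it expresses $A^+$ by binary unions of fragments with $O(k^2)$ boundary variables.

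We run a dynamic program on this expression, coloring factors with $0,1,2$. A state records the set of colors seen by each boundary variable. For each color, it also records the number, at most $k$, of inner variables that see this color and another one. For each state we keep the least sum of colors, an integer of $O(g)$ bits. The colors of the pins are prescribed, and fragments outside $D_v$ are forced to color 0. This solves the minimization in step 2 of the algorithm.

Tracing the optimum back gives the color of any specified factor. Following the nonzero counters locates the variables of $R_v$. This is all that the recursion of Proposition 5 needs: where it stops, each bundle has a single color, which can be read from one of its factors. The total time is $f(k)\,g^{O(1)}$. ■

### Proof of Proposition 7

Let $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$. Name the $p$ summation variables of $\mathrm{CL}$
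$$x_1,\dots,x_{j_1},\qquad y_1,\dots,y_{j_2},\qquad z_1,\dots,z_q.$$
Pad $x$ and $y$ to length $q$ with unused coordinates.

By (1), applying $j_1$ coupling steps to $J$ gives a $j_1$-procedure for the product of the terms that join $x$ to $y$. Likewise, $j_2$ steps give a $j_2$-procedure for the terms that join $y$ to $z$.

Run the first procedure, multiply by the terms within $y$, and run the second. The result is a $j_2$-procedure for a matrix indexed by $(x,z)$, in which $y$ has been summed out. Apply $j_1$ further coupling steps to insert the terms that join $x$ to $z$. Finally, multiply by the terms within $x$ before the call and by those within $z$ after it. We obtain a $j$-procedure for a matrix whose entries sum to $d^{2q-j}\,\mathrm{CL}$.

Build one such procedure for each $\mathrm{CL}_i$. The system starts with control $2j+1$ and arbitrary registers. For $i=1,\dots,t$, it does the following:

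- it may change the control from $2j+1$ to 0, or leave it unchanged;
- it calls procedure $i$;
- if the control is 0, it changes it to $2j+2$.

A last factor requires control $2j+2$. Exactly one call is active in each contributing assignment, which gives the stated value of $Z$.

Each copy has at most $3q$ coupling classes of size $O(dq)$, and its other classes have total size $O(q^2)$. This gives the bounds on $g$ and $H$. A coupling step changes an expansion size $n$ into $dn+O(dq)$. The procedure that sums out $y$ thus has an expansion of size $O(q^2d^{j_2})$. The last $j_1$ steps raise this to $O(q^2d^j)$.

The ground network is a sequence of instructions. For each instruction, form a bag from the $q+1$ current variables and the new variable, if there is one. Each variable is current during an interval, so these bags form a junction tree. Each has at most $q+2$ variables and at most $(4q+3)^2d^{q+1}$ states. ■

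### Proof of Theorem 2

A polynomial with positive coefficients is *separated* if, whenever one of its monomials divides the product of two of its monomials, it equals one of the two. Schnorr's theorem [17] states that a subtraction-free circuit for a separated polynomial with $n$ monomials has at least $n-1$ additions.

The polynomial $\sum_i\mathrm{CL}_i$ is separated. First suppose that, within one copy, the monomial of $u$ divides the product of those of $u'$ and $u''$. If $u\ne u'$ and $u\ne u''$, choose $a,b$ with $u_a\ne u'_a$ and $u_b\ne u''_b$. Take a pair of indices containing $a$ and $b$. The corresponding indeterminate of $u$ occurs in neither of the other two monomials, a contradiction. If the three monomials do not all belong to one copy, the first divides one of the others, and equals it because the degrees agree.

A circuit for the model of Proposition 7 remains subtraction-free when its inputs are specialized to the given tables. It therefore has at least $td^{q+j}-1$ additions.

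Take $d=2$. Let $c_0$ be a constant such that the size, ground size and table size are at most $c_0tq^2$, $c_0tq^22^j$ and $c_0q^22^q$ respectively. We choose:

- the largest $q$ with $c_0q^22^q\le W$, so that $2^q=\Omega(W/\log^2W)$;
- $t=\lfloor g/(c_0q^2)\rfloor$, so that $t=\Omega(g/\log^2W)$;
- the largest $j\le2q$ with $c_0tq^22^j\le N$, which exists because $g\le N$.

For a large enough constant $c$, we have $q\ge2$ and $t\ge1$. If $j<2q$, then $t2^j=\Omega(N/\log^2W)$, so $t2^{q+j}=\Omega(NW/\log^4W)$. If $j=2q$, then $t2^{q+j}=\Omega(gW^3/\log^8W)$. ■

### Proof of Proposition 2

We may assume that $n\ge4q+3$. Use Proposition 7 with $t=1$, $j=2q$ and $d=n$, and pad the domain of the control to size $d$. Let every $f_{ab}$ be the adjacency matrix of the graph. Then $Z\ne0$ if and only if the graph has a clique of size $3q$.

We have $k\le q+2$ and $W\le n^{q+2}$. All factors have at most three variables, so for fixed $q$ the input has size $O(n^5)$. The assumed algorithm therefore runs in time $O(n^{\beta q+c})$, with $c$ independent of $q$. ■

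### Proof of Proposition 3

Consider CNF formulas with $n$ variables and $m$ clauses. The system has two Boolean attributes $e_0,e_1$, forced by unary factors to take the values 0 and 1. It contains one instance $A_0(e_0,e_1)$. For $i<n$, class $A_i(e_0,e_1,x_1,\dots,x_i)$ contains the two instances
$$A_{i+1}(e_0,e_1,x_1,\dots,x_i,e_0)\quad\text{and}\quad A_{i+1}(e_0,e_1,x_1,\dots,x_i,e_1).$$

Class $A_n$ contains a chain of four-valued attributes that reads $x_1,\dots,x_n$ once per clause. Its state records whether the current clause is satisfied and whether all previous clauses are. We choose 0/1 tables so that the chain evaluates the formula deterministically, contributing 0 if it is satisfied and 1 otherwise.

The ground network has one such chain for each truth assignment. Hence $Z\ne0$ if and only if the formula is unsatisfiable. Deleting $e_0$ and $e_1$ leaves disjoint chains, so $W\le64$.

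The structure of the model depends only on $n$ and $m$, and the formula enters only through the tables. The circuit of Theorem 1, evaluated in the Boolean semiring, would therefore decide unsatisfiability in polynomial size. ■
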